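# A dimension-free strong converse exponent theorem for classical-quantum channel coding with constant compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mosonyi and Ogawa proved that a classical-quantum channel $W$ with finite-dimensional output, used at rate $R$ with a finitely supported composition $P$, has the strong converse exponent
$$E(R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[R-\chi^*_\alpha(W,P)\big],$$
where $\chi_\alpha^*$ is the weighted sandwiched Rényi radius. We prove a finite-blocklength version that involves no dimension. Let the outputs be normal states on an arbitrary von Neumann algebra, and let $P$ be an $n$-type with $k$ letters and type class $\mathcal X^n_P$. Then the best code with composition $P$ and $e^{nR}$ messages has success probability $P_s^*$ satisfying
$$\frac{c}{nk}\,P^{\otimes n}(\mathcal X^n_P)\,e^{-nE(R,P)}\le P_s^*\le e^{-nE(R,P)},$$
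with an absolute constant $c>0$. This gives the exact exponent for all Borel compositions when the channel is continuous and dominated by a multiple of one state, and the exact cost-constrained exponent for every classical-quantum channel. We also determine the strong converse exponent of every single-mode gauge-covariant bosonic Gaussian channel, both for coherent-state codewords of bounded energy and for arbitrary inputs under a photon-number cutoff.

## I. INTRODUCTION

A classical-quantum channel assigns a state $W(x)$ of a quantum system to each letter $x$ of an alphabet $\mathcal X$. We describe the system by a von Neumann algebra $\mathcal M$ and take the $W(x)$ to be normal states. This covers matrix algebras, optical modes, and classical channels with continuous outputs. The channel is memoryless, so a word $\underline x\in\mathcal X^n$ produces the state $W(\underline x)=W(x_1)\otimes\dots\otimes W(x_n)$.

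At rates above capacity one asks how slowly the probability of correct decoding can decay. The smallest possible exponential decay rate is the strong converse exponent. For classical channels it was found by Arimoto [Ari] and by Dueck and Körner [DK], and Csiszár [Csi] expressed its constant composition version through Rényi divergences. Mosonyi and Ogawa determined it for channels with finite-dimensional quantum output [MO17]. In [MO21] they showed that, for such channels and a finitely supported composition $P$, it equals
$$E(R,P):=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[R-\chi_\alpha^*(W,P)\big],\qquad \chi^*_\alpha(W,P):=\inf_\sigma\int D^*_\alpha(W(x)\|\sigma)\,dP(x). \tag{1.1}$$
Here $D_\alpha^*$ is the sandwiched Rényi divergence [MDSFT, WWY].

The proof in [MO21] is asymptotic and relies on pinching by a universal symmetric state, at a cost that grows with the dimension. Later work has gone in several directions. Cheng and Nakiboğlu [CN] improved the converse bound for classical channels by a polynomial factor. Cheng and Tomamichel [CT] gave a regularized formula for all finite-dimensional quantum channels and proved that it is positive above capacity. The rounding method of Barman and Fawzi [BF] was extended to quantum outputs in [FSS, OB], with losses that depend on the dimension. In infinite dimension, the exponent of binary state discrimination was obtained by approximation arguments in [Mos, HM, JL].

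Our main result is that (1.1) describes the optimal success probability at every blocklength, up to a factor that does not depend on the channel. If $P$ is an $n$-type with $k$ letters and $R=\frac1n\log M$, then the best code with $M$ messages and composition $P$ satisfies
$$0\le-\log P_s^*(W,n,M,P)-nE(R,P)\le\frac{k+1}{2}\log n+k+\log k+C. \tag{1.2}$$
The constant $C$ is absolute and $\mathcal M$ is arbitrary. The coefficient of $\log n$ cannot be lowered below $(k-1)/2$. The bound is uniform over channels, and we do not claim that it gives the exact prefactor of an individual channel.

It follows that the theorem of [MO21] holds on every von Neumann algebra when the alphabet is finite. It also holds for every Borel composition on a separable metric alphabet, provided that $W$ is continuous and dominated by a multiple of one state. The cost-constrained formula of [MO21], with its positive part taken, holds with no assumption on the channel.

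The method also applies to single-mode gauge-covariant bosonic Gaussian channels. Strong converse theorems under photon-number constraints were proved for these in [WW, BGWW]. Adesso, Lami and Giovannetti [ALG] recently obtained exponential converse bounds for all single-mode Gaussian channels, both under a photon-number cutoff and for Gaussian signal states. In the gauge-covariant case we prove matching upper and lower bounds, so the exponent is given by an explicit optimization over two real parameters.

Section II collects the facts that we quote. In Section III we extend the fixed point equation for the Rényi center [MO21] to von Neumann algebras, and study how the radius depends on the order and on $P$. Section IV contains the coding theorems. The key step is Proposition IV.4, a one-shot bound that replaces pinching. Its tests are Fourier averages of Connes cocycles, a construction suggested by the comparison of the real and complex interpolation methods [BL]. It reduces the problem to an estimate for a classical random variable of the kind introduced by Nussbaum and Szkoła [NS]. The converse bound, the random coding step and the classical estimate are proved in Appendices A–C.

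## II. PRELIMINARIES

Logarithms are natural. We write $\mathcal S(\mathcal M)$ for the normal states on $\mathcal M$, and $y^0$ for the support projection of $y\ge0$.

We use Haagerup's spaces $L^p=L^p(\mathcal M)$; see [Hi1, Hi2]. For $\mathcal M=\mathcal B(\mathcal H)$ they can be identified with the Schatten classes, and all formulas may be read in that way. In general, $L^p$ consists of the measurable operators $y$, affiliated with the modular crossed product, on which the dual action is $\theta_t(y)=e^{-t/p}y$. One has $L^\infty=\mathcal M$, and $L^1$ is the predual, with $\rho(A)=\operatorname{Tr}\rho A$.

Hölder's inequality, the polar decomposition and the cyclicity of $\operatorname{Tr}$ hold as for matrices. Norm convergence implies convergence in measure, which preserves positivity. For $1<p<\infty$ the space $L^p$ is reflexive and its norm is Fréchet differentiable away from $0$, with
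$$\frac{d}{dt}\log\|y+th\|_p\Big|_{t=0}=\frac{\operatorname{Tr}y^{p-1}h}{\|y\|_p^p}\qquad(y\ge0,\ h=h^*\in L^p). \tag{2.1}$$

Let $\omega,\sigma$ be states with $\omega^0\le\sigma^0$. Passing to $\sigma^0\mathcal M\sigma^0$, we may take $\sigma$ faithful. Then $\mathcal M$ acts on $L^2$ by left multiplication, and $\sigma^{1/2}\mathcal M$ is dense in $L^2$. The cocycle $\omega^{it}\sigma^{-it}$ is a strongly continuous family of contractions in $\mathcal M$, and $\sigma^{it}\mathcal M\sigma^{-it}=\mathcal M$. The relative modular operator $\Delta=\Delta_{\omega,\sigma}$ on $L^2$ satisfies
$$\Delta^{it}\xi=\omega^{it}\xi\sigma^{-it},\qquad \Delta^{\delta}\sigma^{1/2}=\omega^{\delta}\sigma^{1/2-\delta}\quad(0<\delta\le\tfrac12),\qquad \|\Delta^{1/2}A\sigma^{1/2}\|_2=\|A^*\omega^{1/2}\|_2 \tag{2.2}$$
for $\xi\in L^2$ and $A\in\mathcal M$. Functions of $\omega$ and $\Delta$ are taken on their supports.

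Let $Z=Z(\omega\|\sigma)$ be a real random variable distributed as $\log\Delta$ in the unit vector $\omega^{1/2}=\Delta^{1/2}\sigma^{1/2}$. With $D$ the relative entropy,
$$\mathbb EZ=D(\omega\|\sigma)\ge0,\qquad \mathbb Ee^{-Z}\le1,\qquad \omega\le\lambda\sigma\ \Longrightarrow\ \mathbb Ee^{Z}\le\lambda. \tag{2.3}$$
For the last statement, write $\omega^{1/2}=A\sigma^{1/2}$ with $\|A\|^2\le\lambda$ and use (2.2).

We parametrize the order $\alpha>1$ by $u=(\alpha-1)/\alpha\in(0,1)$. Kosaki's norm [Kos] is $\|\varphi\|_{u,\sigma}:=\|y\|_\alpha$ if $\varphi=\sigma^{u/2}y\sigma^{u/2}$ with $y\in\sigma^0L^\alpha\sigma^0$, and $+\infty$ if there is no such $y$. The sandwiched divergence of two states is $D^*_\alpha(\rho\|\sigma)=\frac1u\log\|\rho\|_{u,\sigma}$ [Jen, BST].

Thus a nonzero $\rho\ge0$ has finite norm $q$ exactly when
$$\rho=q\,\sigma^{u/2}\omega^{1-u}\sigma^{u/2} \tag{2.4}$$
for a state $\omega$ with $\omega^0\le\sigma^0$. We call $\omega$ the *tilted state*. Equivalently, $\rho(T)=q\langle\xi,T\xi\rangle$ for all $T\in\mathcal M$, where
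$$\xi=\sigma^{u/2}\omega^{(1-u)/2}=(\Delta^{(1-u)/2}\sigma^{1/2})^*.$$
Standard forms and relative modular operators factorize over tensor products. Hence (2.4) is preserved by tensor products, with $q$ multiplicative, and $Z$ for a pair of product states is the sum of the independent variables of the factors.

We quote from [Kos, Jen] that $D_\alpha^*$ is lower semicontinuous in norm, and that for $\rho\ge0$ of finite norm
$$\rho(T)\le\|\rho\|_{u,\sigma}\,\sigma(T)^u\quad\text{if }0\le T\le I, \tag{2.5}$$
$$\|\rho\|_{u,\sigma'}\le\lambda^u\|\rho\|_{u,\sigma}\quad\text{if }\sigma\le\lambda\sigma', \tag{2.6}$$
$$\|\varphi\|_{u,\sigma}\le\lambda^u\|\varphi\|_1^{1-u}\quad\text{if }-\lambda\sigma\le\varphi\le\lambda\sigma. \tag{2.7}$$
These are data processing, antimonotonicity in the second argument, and the interpolation inequality. By (2.5), every state has norm at least $1$.

The $\alpha$-$z$ Rényi quantities are $Q_{\beta,z}(\omega\|\sigma):=\|y\|_z^z$, with $y$ as follows. For $\beta<1$,
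$$y=\sigma^{(1-\beta)/2z}\omega^{\beta/z}\sigma^{(1-\beta)/2z}.$$
For $\beta>1$, $y\in\sigma^0L^z\sigma^0$ is the solution of $\omega^{\beta/z}=\sigma^{(\beta-1)/2z}y\sigma^{(\beta-1)/2z}$, and $Q_{\beta,z}=\infty$ if there is none. The quantity $Q_{\beta,z}$ is nonincreasing in $z>0$ when $\beta<1$ [Kat], and in $z\ge\beta/2$ when $\beta>1$ [HJ, Section 5]. At $z=1$ it is the Petz quantity [Hi2, Theorem 3.6]. Therefore
$$Q_{\beta,z}(\omega\|\sigma)\le\mathbb Ee^{(\beta-1)Z}\qquad(0<\beta\le2,\ \beta\ne1,\ z\ge1). \tag{2.8}$$

Let $\mathcal P_f(\mathcal X)$ be the set of finitely supported distributions, $H$ the entropy, and $P_{\underline x}$ the type of a word. For an $n$-type $P$ with $k=|\operatorname{supp}P|$, let $\mathcal X_P^n$ be the set of words of type $P$. The bounds $\sqrt m\,(m/e)^m\le m!\le e\sqrt m\,(m/e)^m$ give
$$\pi_n(P):=P^{\otimes n}(\mathcal X^n_P)=|\mathcal X_P^n|\,e^{-nH(P)}\ge e^{-k}n^{-(k-1)/2}. \tag{2.9}$$

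Finally, we use Fan's minimax theorem [Fan]. If $h$ is a real function on $[0,1]\times\mathcal A$, with $\mathcal A$ convex, and $h$ is continuous and concave in the first variable and convex in the second, then $\inf_{\mathcal A}\max_{[0,1]}h=\max_{[0,1]}\inf_{\mathcal A}h$.

## III. DIVERGENCE RADII

Fix a channel $W:\mathcal X\to\mathcal S(\mathcal M)$, and for $0<u<1$ put
$$f(P,u):=u\,\chi^*_{1/(1-u)}(W,P)=\inf_{\sigma\in\mathcal S(\mathcal M)}\int\log\|W(x)\|_{u,\sigma}\,dP(x). \tag{3.1}$$
Set $f(P,0):=0$. Then $E(R,P)=\sup_{0<u<1}\{uR-f(P,u)\}$, which is nondecreasing and $1$-Lipschitz in $R$. The function $f$ is concave in $P$.

For $P\in\mathcal P_f(\mathcal X)$, the choice $\sigma=\sum_xP(x)W(x)$ and (2.7) give $0\le f(P,u)\le uH(P)$. In particular $E(R,P)\ge0$.

### A. The Rényi divergence center

A minimizer in (3.1) is called a *center*. The equation below goes back to Augustin for classical channels; see [Nak]. For matrices it was proved in [MO21], by a method related to that of [HT].

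**Theorem III.1.** *Let $P\in\mathcal P_f(\mathcal X)$ and $0<u<1$. A center exists. If $\sigma$ is a center and $\omega_x$ is the tilted state of $W(x)$ with respect to $\sigma$, then*
$$\sum_xP(x)\,\omega_x=\sigma. \tag{3.2}$$

**Proof.** Throughout, $x$ ranges over $\operatorname{supp}P$. Suppose that $W(x)=a^*y_xa$ for all $x$, with $a\in L^{2/u}$ and $0\le y_x\in L^\alpha$. Let $\sigma_a$ be the state proportional to $|a|^{2/u}$. The polar decomposition of $a$ gives
$$\|W(x)\|_{u,\sigma_a}\le\|y_x\|_\alpha\,\|aa^*\|_{1/u}. \tag{3.3}$$

Let $(\sigma_j)$ be a minimizing sequence, and write $W(x)=\sigma_j^{u/2}y_{x,j}\sigma_j^{u/2}$ with $y_{x,j}$ as in the definition of the norm. The numbers $\|y_{x,j}\|_\alpha$ are at least $1$, and therefore bounded. We may assume that they converge to limits $q_x$, with $\sum_xP(x)\log q_x=f(P,u)$.

By polar decomposition, $W(x)^{1/2}=b_{x,j}\sigma_j^{u/2}$, where $b_{x,j}$ is a partial isometry times $y_{x,j}^{1/2}$. Hence
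$$\begin{pmatrix}b_{x,j}b_{x,j}^*&W(x)^{1/2}\\ W(x)^{1/2}&\sigma_j^u\end{pmatrix}\ge0.$$
Along a subsequence, the diagonal entries converge weakly to $B_x\in L^\alpha$ and $C\in L^{1/u}$, with $\|B_x\|_\alpha\le q_x$ and $\|C\|_{1/u}\le1$. By Mazur's lemma, common convex combinations converge in norm. So the matrix with diagonal entries $B_x$ and $C$ is positive too.

Take polar decompositions of the two columns of its square root. This gives
$$W(x)^{1/2}=B_x^{1/2}V_xC^{1/2}$$
with a contraction $V_x=B_x^0V_xC^0$ in the crossed product. These conditions determine $V_x$ uniquely. Applying $\theta_t$, and using $\frac{1-u}2+\frac u2=\frac12$, we get $\theta_t(V_x)=V_x$. Thus $V_x\in\mathcal M$, and $W(x)=C^{1/2}(V_x^*B_xV_x)C^{1/2}$. Now (3.3) with $a=C^{1/2}$ shows that $\sigma_a$ is a center.

Let $\sigma$ be any center, and write $W(x)=\sigma^{u/2}y_x\sigma^{u/2}$ with $y_x=q_x\omega_x^{1-u}$. For self-adjoint $h\in\mathcal M$, apply (3.3) with $a=e^{th}\sigma^{u/2}$ and with $e^{-th}y_xe^{-th}$ in place of $y_x$. It shows that
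$$t\mapsto\sum_xP(x)\log\|e^{-th}y_xe^{-th}\|_\alpha+\log\|e^{th}\sigma^ue^{th}\|_{1/u}$$
is minimal at $t=0$. By (2.1), the derivative there is $-2\sum_xP(x)\omega_x(h)+2\sigma(h)$. This proves (3.2). ∎

### B. Dependence on the order

Fix $P\in\mathcal P_f(\mathcal X)$. For each $u$ choose a center $\sigma$, with tilted states $\omega_x$, and put $Z_x:=Z(\omega_x\|\sigma)$. By (3.2), $\omega_x\le\sigma/P(x)$. So (2.3) gives
$$\mathbb Ee^{-Z_x}\le1,\qquad\mathbb Ee^{Z_x}\le1/P(x). \tag{3.4}$$
Define
$$R_u:=\sum_xP(x)\,\mathbb EZ_x\in[0,H(P)],\qquad G_u(R):=uR_u-f(P,u)+(R-R_u)_+.$$
The quantity $G_u(R)$ plays the role of the Dueck–Körner expression [DK].

**Lemma III.2.** *The function $f(P,\cdot)$ is nondecreasing and $H(P)$-Lipschitz. For every $R\ge0$,*
$$\inf_{0<u<1}G_u(R)\le E(R,P).$$

**Proof.** Let $w\in(0,1)\setminus\{u\}$. Put $z=1/(1-w)$ and $\beta=(1-u)/(1-w)$, and assume that $\beta\le2$. Then $\beta/z=1-u$ and $(\beta-1)/z=w-u$. So (2.4) and the definition of $Q_{\beta,z}$ give
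$$\|W(x)\|_{w,\sigma}=\|W(x)\|_{u,\sigma}\,Q_{\beta,z}(\omega_x\|\sigma)^{1/z}.$$
Use $\sigma$ as a candidate in $f(P,w)$ and apply (2.8):
$$f(P,w)\le f(P,u)+(1-w)\sum_xP(x)\log\mathbb E\exp\Big(\frac{w-u}{1-w}Z_x\Big). \tag{3.5}$$
By (3.4) and Jensen's inequality, the last term is at most $0$ if $w<u$, and at most $(w-u)H(P)$ if $w>u$. This proves the first assertion. As $w\to u$, the same term equals $(w-u)R_u+o(|w-u|)$.

Let $0<\varepsilon<1/2$, and let $u$ maximize $uR-f(P,u)$ on $[\varepsilon,1-\varepsilon]$. For $w$ in this interval,
$$(w-u)R\le f(P,w)-f(P,u)\le(w-u)R_u+o(|w-u|).$$
Thus $R_u>R$ is possible only if $u=\varepsilon$, and $R_u<R$ only if $u=1-\varepsilon$. Therefore
$$G_u(R)=uR-f(P,u)+u(R_u-R)_++(1-u)(R-R_u)_+\le E(R,P)+\varepsilon\max\{H(P),R\}.$$
Let $\varepsilon\to0$. ∎

### C. Dependence on the input distribution

Call $W$ *regular* if $\mathcal X$ is a separable metric space, $W$ is norm continuous, and $W(x)\le\lambda\tau$ for all $x$, with a fixed state $\tau$ and a fixed $\lambda<\infty$. Every channel with a finite alphabet is regular. In finite dimension the domination condition always holds.

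**Lemma III.3.** *Let $W$ be regular, and let $P_n\in\mathcal P_f(\mathcal X)$ converge weakly to a Borel probability measure $P$. Then $f(P_n,u)\to f(P,u)$ for $0<u<1$, and $E(R,P_n)\to E(R,P)$ for $R\ge0$.*

**Proof.** Given $\sigma$ and $0<\varepsilon<1$, let $\sigma'=(1-\varepsilon)\sigma+\varepsilon\tau$. States have norm at least $1$. So the triangle inequality, (2.7) and (2.6) give
$$\log\|W(x')\|_{u,\sigma'}\le\log\|W(x)\|_{u,\sigma}-\log(1-\varepsilon)+(\lambda/\varepsilon)^u\|W(x)-W(x')\|_1^{1-u}.$$
By Skorokhod's theorem there are random variables $X_n\sim P_n$ and $X\sim P$ with $X_n\to X$ almost surely. Using the inequality in both directions,
$$|f(P_n,u)-f(P,u)|\le-\log(1-\varepsilon)+(\lambda/\varepsilon)^u\,\mathbb E\|W(X_n)-W(X)\|_1^{1-u}.$$
The first assertion follows, and it implies $\liminf_nE(R,P_n)\ge E(R,P)$.

For the opposite inequality, note that $E(R,P)\ge0$, because $f(P,u)\le u\log\lambda$. Monotonicity in $u$ gives, for each $J\in\mathbb N$,
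$$E(R,P_n)\le R/J+\max_{0\le j<J}\{jR/J-f(P_n,j/J)\}.$$
Let $n\to\infty$ and then $J\to\infty$. ∎

## IV. STRONG CONVERSE EXPONENTS IN ARBITRARY DIMENSION

### A. The main result

A code $\mathcal C$ of length $n$ and size $|\mathcal C|=M$ consists of words $\underline x_1,\dots,\underline x_M\in\mathcal X^n$ and a POVM $(\Lambda_m)_{m=1}^M$ in $\mathcal M^{\bar\otimes n}$. Its success probability is
$$P_s(\mathcal C)=\frac1M\sum_m\operatorname{Tr}W(\underline x_m)\Lambda_m.$$
For an $n$-type $P$, let $P_s^*(W,n,M,P)$ be the supremum over the codes whose words all have type $P$.

**Theorem IV.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal M$ be any von Neumann algebra, $W:\mathcal X\to\mathcal S(\mathcal M)$ any channel, and $P$ any $n$-type. Let $M\in\mathbb N$, $k=|\operatorname{supp}P|$ and $R=\frac1n\log M$. Then*
$$\frac{c\,\pi_n(P)}{nk}\,e^{-nE(R,P)}\le P_s^*(W,n,M,P)\le e^{-nE(R,P)}. \tag{4.1}$$

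Together with (2.9), this gives (1.2).

To state the asymptotic form, say that a sequence of codes $(\mathcal C_n)$ has *asymptotic composition* $P$ if, for every choice of one codeword from each $\mathcal C_n$, the types converge weakly to $P$. Consider such sequences with $\liminf_n\frac1n\log|\mathcal C_n|\ge R$. Let $\underline{\mathrm{sc}}(W,R,P)^*$ be the infimum of $\liminf_n-\frac1n\log P_s(\mathcal C_n)$ over them. Let $\overline{\mathrm{sc}}(W,R,P)$ be the infimum of the corresponding $\limsup$ over those sequences in which each code has constant composition.

**Corollary IV.2.** *For every regular channel $W$, every Borel probability measure $P$ on $\mathcal X$, and every $R\ge0$,*
$$\underline{\mathrm{sc}}(W,R,P)^*=\overline{\mathrm{sc}}(W,R,P)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\big[R-\chi_\alpha^*(W,P)\big].$$

We prove the two inequalities in (4.1) separately. The upper bound is a special case of the next lemma. Its proof follows Nagaoka's method [Nag] and is given in Appendix A.

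**Lemma IV.3.** *For every code $\mathcal C$ of length $n$ and size $M$, there is a distribution $\bar P$ in the convex hull of the types of its codewords such that*
$$P_s(\mathcal C)\le\exp\big(-nE(\tfrac1n\log M,\bar P)\big).$$

The lower bound rests on a one-shot estimate. In it, $x$ is a random letter with finitely many values. If $\mathcal M=\mathcal B(\mathcal H)$ with $\mathcal H$ separable, we also allow an arbitrary distribution and a measurable family of states. The proof is the same in both cases.

**Proposition IV.4.** *Let $0<u<1$ and $q,K>0$. Let $\sigma$ be a faithful state, and let $\omega_x$ be states with $\mathbb E_x\,\omega_x\le K\sigma$. Put $V(x)=q\,\sigma^{u/2}\omega_x^{1-u}\sigma^{u/2}$, which need not have trace one. Given $x$, let $Z$ be distributed as $Z(\omega_x\|\sigma)$. Then for all $M\in\mathbb N$ and $r\in\mathbb R$ there are letters $x_1,\dots,x_M$ and a POVM $(\Lambda_m)$ such that*
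$$\frac1M\sum_m\operatorname{Tr}V(x_m)\Lambda_m\ge\frac{q\,e^{-ur}}{16}\,\min\Big\{1,\frac{e^r}{KM}\Big\}\Big(\mathbb Ee^{-\frac58|Z-r|}\Big)^2. \tag{4.2}$$

**Proof.** Let $g(\zeta)=e^{\zeta/4-3|\zeta|/8}$. Then $g(\zeta)=e^{\zeta/2}g(-\zeta)$. Also $g(\zeta)=\int\hat g(t)e^{it\zeta}\,dt$ with
$$\hat g(t)=\frac{3}{8\pi}\,\frac1{(\frac18+it)(\frac58-it)}.$$
The Cauchy–Schwarz inequality gives $\|\hat g\|_1^2\le9/5<2$. Define
$$A_x:=\int\hat g(t)\,e^{-itr}\,\omega_x^{it}\sigma^{-it}\,dt\in\mathcal M.$$
Then $\|A_x\|^2\le2$. We claim that
$$\mathbb E_x\,A_x^*A_x\le2Ke^{-r}I, \tag{4.3}$$
$$\operatorname{Tr}V(x)A_x^*A_x\ge q\,e^{-ur}\big(\mathbb E[e^{-\frac58|Z-r|}\mid x]\big)^2. \tag{4.4}$$

Write $\Delta_x=\Delta_{\omega_x,\sigma}$. By (2.2) and the symmetry of $g$,
$$A_x\sigma^{1/2}=g(\log\Delta_x-r)\,\sigma^{1/2}=e^{-r/2}g(r-\log\Delta_x)\,\omega_x^{1/2}=e^{-r/2}\int\hat g(t)e^{itr}\Delta_x^{-it}\omega_x^{1/2}\,dt.$$
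For $Y\in\mathcal M$ put $Y_t=\sigma^{it}Y\sigma^{-it}$. Then $(\Delta_x^{-it}\omega_x^{1/2})Y=\Delta_x^{-it}(\omega_x^{1/2}Y_t)$, so
$$\mathbb E_x\|(\Delta_x^{-it}\omega_x^{1/2})Y\|_2^2\le\mathbb E_x\,\omega_x(Y_tY_t^*)\le K\sigma(Y_tY_t^*)=K\|\sigma^{1/2}Y\|_2^2.$$
Minkowski's inequality now gives
$$\mathbb E_x\|A_x\sigma^{1/2}Y\|_2^2\le2Ke^{-r}\|\sigma^{1/2}Y\|_2^2.$$
Since $\sigma^{1/2}\mathcal M$ is dense, this is (4.3).

Next let $\xi_x=\sigma^{u/2}\omega_x^{(1-u)/2}$. Then
$$\operatorname{Tr}V(x)A_x^*A_x=q\|A_x\xi_x\|_2^2\ge q\,|\langle\omega_x^{1/2},A_x\xi_x\rangle|^2.$$
By cyclicity and (2.2),
$$\begin{aligned}\langle\omega_x^{1/2},\omega_x^{it}\sigma^{-it}\xi_x\rangle&=\operatorname{Tr}\omega_x^{1/2}\,\omega_x^{it}\,\omega_x^{(1-u)/2}\sigma^{u/2}\,\sigma^{-it}\\&=\langle\Delta_x^{1/2}\sigma^{1/2},\Delta_x^{it+(1-u)/2}\sigma^{1/2}\rangle=\mathbb E[e^{(it-u/2)Z}\mid x].\end{aligned}$$
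Integrating against $\hat g(t)e^{-itr}$ gives
$$\langle\omega_x^{1/2},A_x\xi_x\rangle=e^{-ur/2}\,\mathbb E[g(Z-r)e^{-u(Z-r)/2}\mid x].$$
Since $|\frac14-\frac u2|\le\frac14$, we have $g(\zeta)e^{-u\zeta/2}\ge e^{-5|\zeta|/8}$. This proves (4.4).

The operators $T_x=\frac14\min\{1,e^r/(KM)\}\,A_x^*A_x$ satisfy $0\le T_x\le I/2$ and $\mathbb E_xT_x\le I/(2M)$. Lemma B.1 gives a code for which the left side of (4.2) is at least $\frac14\mathbb E_x\operatorname{Tr}V(x)T_x$. Now apply (4.4) and Jensen's inequality. ∎

**Proposition IV.5.** *There is an absolute constant $c>0$ such that, in the setting of Theorem IV.1 and for all $0<u<1$,*
$$P_s^*(W,n,M,P)\ge\frac{c\,\pi_n(P)}{nk}\,e^{-nG_u(R)}.$$

**Proof.** Let $\sigma$ and $\omega_x$ be as in Section III B. The states $W(x)$, $x\in\operatorname{supp}P$, are supported in $\sigma^0$, so we may assume that $\sigma$ is faithful.

Let $\underline x$ be uniformly distributed on $\mathcal X_P^n$, and put $\omega_{\underline x}=\bigotimes_i\omega_{x_i}$. Since (2.4) is preserved by tensor products,
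$$W(\underline x)=e^{nf(P,u)}\,(\sigma^{\otimes n})^{u/2}\,\omega_{\underline x}^{1-u}\,(\sigma^{\otimes n})^{u/2}.$$
By (3.2),
$$\mathbb E\,\omega_{\underline x}\le\frac1{\pi_n(P)}\sum_{\underline x'}P^{\otimes n}(\underline x')\,\omega_{\underline x'}=\frac{\sigma^{\otimes n}}{\pi_n(P)}.$$
We apply Proposition IV.4 with $q=e^{nf(P,u)}$, $K=1/\pi_n(P)$ and $r=nR_u$.

For each $\underline x$ in the type class, $Z$ is a sum of independent variables $Z_i$ distributed as $Z_{x_i}$, and its mean is $r$. If $Z_i'$ is an independent copy of $Z_i$, then (3.4) gives
$$\sum_{i=1}^n\mathbb Ee^{|Z_i-Z_i'|}\le2\sum_{i=1}^n\mathbb Ee^{Z_i}\,\mathbb Ee^{-Z_i}\le\sum_{i=1}^n\frac2{P(x_i)}=2nk.$$
By Lemma C.1, the last factor in (4.2) is at least $c_0^2/(2nk)$. The minimum in (4.2) is at least $\pi_n(P)e^{-n(R-R_u)_+}$. The assertion follows with $c=c_0^2/32$. ∎

**Proof of Theorem IV.1.** The upper bound is Lemma IV.3. For the lower bound, take the supremum over $u$ in Proposition IV.5 and use Lemma III.2. ∎

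**Proof of Corollary IV.2.** For a code sequence with asymptotic composition $P$, the distributions $\bar P_n$ of Lemma IV.3 converge weakly to $P$. Lemmas IV.3 and III.3 then give $\underline{\mathrm{sc}}(W,R,P)^*\ge E(R,P)$.

The weak topology is metrizable, and finitely supported measures are dense in it. By a diagonal choice there are $n$-types $P_n\to P$ with $|\operatorname{supp}P_n|=o(n/\log n)$. Apply (1.2) with $M=\lceil e^{nR}\rceil$, and then Lemma III.3. This gives $\overline{\mathrm{sc}}(W,R,P)\le E(R,P)$. Finally, $\underline{\mathrm{sc}}(W,R,P)^*\le\overline{\mathrm{sc}}(W,R,P)$ by definition. ∎

**Remark IV.6.** Corollary IV.2 contains the main theorem of [MO21], where $\mathcal X$ is a bare set and types converge in $\ell^1$. For the converse, restrict the alphabet to $\operatorname{supp}P$ together with the countably many letters used by the code sequence, and give it the discrete metric. For achievability, restrict it to $\operatorname{supp}P$.

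**Remark IV.7.** If the outputs are mutually orthogonal, then $\chi^*_\alpha(W,P)=H(P)$. For $R\ge H(P)$ we get
$$P_s^*=|\mathcal X_P^n|/M=\pi_n(P)\,e^{-nE(R,P)}.$$
So the lower bound in (4.1) is optimal up to the factor $c/(nk)$. For fixed $P$, $\pi_n(P)$ has order $n^{-(k-1)/2}$. Constant channels attain the upper bound in (4.1).

**Remark IV.8.** The domination condition in Corollary IV.2 cannot simply be omitted. Let $W(x)=|x\rangle\langle x|$ on $\ell^2(\mathbb N_0)$ and $P=\delta_0$, so that $E(R,P)=R$. Consider the words that contain each of the letters $1,\dots,\lfloor n/\sqrt{\log n}\rfloor$ once and are otherwise $0$. Their type tends to $P$, and their number is superexponential. So the exponent is $0$ at every rate.

### B. Coding with a cost constraint

Under a cost constraint no regularity is needed. The deduction follows the plan of [MO21]. It uses a convexity property, proved for matrices by Cheng, Gao and Hsieh [CGH], which here follows from the coding bounds.

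**Lemma IV.9.** *For every $P\in\mathcal P_f(\mathcal X)$, the function $f(P,\cdot)$ is convex.*

**Proof.** First let $P$ have rational values. Compare Lemma IV.3 with Proposition IV.5 for $M=\lceil e^{nR_u}\rceil$. Let $n\to\infty$ through the integers for which $P$ is an $n$-type. We obtain $E(R_u,P)\le uR_u-f(P,u)$, that is,
$$f(P,w)\ge f(P,u)+(w-u)R_u\qquad(0<w<1).$$
Thus $f(P,\cdot)$ has a supporting line at each point. The general case follows from Lemma III.3 on the finite alphabet $\operatorname{supp}P$. ∎

Let $\gamma:\mathcal X\to\mathbb R$ be a cost function, and let $\gamma_0>\inf\gamma$. The cost $\gamma(\mathcal C)$ of a code is the largest value of $\frac1n\sum_i\gamma(x_i)$ over its codewords. Consider code sequences of rate at least $R$ with $\limsup_n\gamma(\mathcal C_n)<\gamma_0$. Let $\underline{\mathrm{sc}}_{\gamma<\gamma_0}(W,R)$ and $\overline{\mathrm{sc}}_{\gamma<\gamma_0}(W,R)$ be the infima over such sequences of the lower and upper limits of $-\frac1n\log P_s(\mathcal C_n)$. Put
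$$\mathcal A=\Big\{P\in\mathcal P_f(\mathcal X):\sum_xP(x)\gamma(x)<\gamma_0\Big\}.$$

**Theorem IV.10.** *For every set $\mathcal X$, every von Neumann algebra $\mathcal M$, every channel $W:\mathcal X\to\mathcal S(\mathcal M)$ and every $R\ge0$,*
$$\underline{\mathrm{sc}}_{\gamma<\gamma_0}(W,R)=\overline{\mathrm{sc}}_{\gamma<\gamma_0}(W,R)=\sup_{\alpha>1}\frac{\alpha-1}{\alpha}\Big[R-\sup_{P\in\mathcal A}\chi_\alpha^*(W,P)\Big]_+.$$
*The inner supremum may be infinite.*

**Proof.** For an admissible code sequence, the distribution $\bar P$ of Lemma IV.3 lies in $\mathcal A$ for all large $n$. Hence both exponents are at least $\inf_{P\in\mathcal A}E(R,P)$.

For $P\in\mathcal A$, Corollary IV.2 on the alphabet $\operatorname{supp}P$ shows that both exponents are at most $E(R,P)$. So both equal this infimum.

By Lemma III.2, $f(P,\cdot)$ extends continuously to $[0,1]$. Lemma IV.9 and the minimax theorem give
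$$\inf_{P\in\mathcal A}E(R,P)=\max_{0\le u\le1}\Big\{uR-\sup_{P\in\mathcal A}f(P,u)\Big\}.$$
The point $u=0$ contributes $0$. The value at $u=1$ is at most the supremum over $u<1$, since $f$ is nondecreasing in $u$. ∎

A constant cost function gives the unconstrained exponent, which extends the formula of [MO17] to all classical-quantum channels.

### C. Bosonic Gaussian channels

Let $\hat n$ denote the total photon number of the modes under consideration, and let $|z\rangle$ be the coherent states. For $0\le s<1$, let $\tau_s=(1-s)s^{\hat n}$ be the one-mode thermal state, and let $\tau_s(z)$ be its displacement by $z$.

The gauge-covariant Gaussian channel with gain $\eta>0$ and noise $N\ge\max\{0,\eta-1\}$ is determined by
$$\Phi(|z\rangle\langle z|)=\tau_s(\sqrt\eta\,z),\qquad s=\frac N{N+1}.$$
This family consists of the thermal loss, amplifier and additive noise channels.

Let $P^\bullet(n,M,\ell)$ be the optimal success probability for sending $M$ messages through $\Phi^{\otimes n}$, under one of two constraints:

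- $\bullet=\mathrm{coh}$: each input is a coherent state $|z\rangle$ with $z\in\mathbb C^n$ and $|z|^2\le\ell$.
- $\bullet=\mathrm{cut}$: each input is an arbitrary $n$-mode state, possibly entangled, supported in $\{\hat n\le\ell\}$.

For $0<u<1$ and $s<b<1$, define
$$\lambda_{\mathrm{coh}}(b)=\frac{\eta(1-b)}{(N+1)b-N},\qquad\lambda_{\mathrm{cut}}(b)=\log\big(1+\lambda_{\mathrm{coh}}(b)\big),$$
$$\Gamma(u,b)=\log\frac{1-s}{(1-p)^u(1-v)^{1-u}},\qquad p=b^{1/u},\quad v=(s/b)^{1/(1-u)}.$$
Both functions $\lambda_\bullet$ are decreasing bijections from $(s,1)$ onto $(0,\infty)$.

**Theorem IV.11.** *For all $R,\nu>0$ and $\bullet\in\{\mathrm{coh},\mathrm{cut}\}$,*
$$\lim_{n\to\infty}-\frac1n\log P^\bullet(n,\lceil e^{nR}\rceil,n\nu)=\sup_{0<u<1,\ s<b<1}\big\{uR-\nu\lambda_\bullet(b)-\Gamma(u,b)\big\}. \tag{4.5}$$

The converse half uses an exponential weight in the photon number; compare the energy filter of [ALG]. It also uses a theorem of Giovannetti, Holevo and Mari [GHM, Corollary 3]. For any channel $\Phi'$ of the above family, any $\alpha>1$ and any positive trace class $\rho$, this theorem states that
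$$\|\Phi'^{\otimes n}(\rho)\|_\alpha\le\|\Phi'(|0\rangle\langle0|)\|_\alpha^n\operatorname{Tr}\rho. \tag{4.6}$$

**Proof.** *Step 1: tilting the channel.* Put $t=1-\eta(1-s)$. The pairs $(s,t)\in[0,1)^2$ parametrize the family. For the vectors $e_z=e^{|z|^2/2}|z\rangle$ we have $b^{\hat n/2}e_z=e_{\sqrt b\,z}$, and
$$\langle e_w,\Phi(|e_z\rangle\langle e_z|)e_w\rangle=(1-s)\exp\Big(s|w|^2+t|z|^2+2\sqrt{(1-s)(1-t)}\operatorname{Re}\bar wz\Big). \tag{4.7}$$

Fix $u$ and $b$, and write $\lambda=\lambda_\bullet(b)$. Define $a\in(0,1)$ by
$$\frac1a=1+\lambda_{\mathrm{coh}}(b)=t+\frac{(1-s)(1-t)}{b-s}.$$
Let $\Phi'$ be the channel with parameters $s'=s/b$ and $t'=at$, and let $\eta'$ be its gain. Since $b(1-s')(1-t')=a(1-s)(1-t)$, formula (4.7) gives
$$\Phi(a^{\hat n/2}\rho\,a^{\hat n/2})=\frac{1-s}{1-s'}\,b^{\hat n/2}\Phi'(\rho)\,b^{\hat n/2} \tag{4.8}$$
for coherent states $\rho$. These span a dense subspace of the trace class, so (4.8) holds for all $\rho$. Note also that
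$$b^{\hat n/2}=(1-p)^{-u/2}\,\tau_p^{u/2},\qquad\tau_{s'}=\frac{1-s'}{(1-v)^{1-u}}\,\tau_v^{1-u}. \tag{4.9}$$

*Step 2: the converse.* By (4.6), (4.8) and (4.9), every positive trace class $\rho$ on $n$ modes satisfies
$$\|\Phi^{\otimes n}(a^{\hat n/2}\rho\,a^{\hat n/2})\|_{u,\tau_p^{\otimes n}}\le e^{n\Gamma(u,b)}\operatorname{Tr}\rho.$$
Every admissible input has the form $a^{\hat n/2}\rho\,a^{\hat n/2}$ with $\operatorname{Tr}\rho\le e^{\lambda\ell}$. Indeed, $\operatorname{Tr}\rho\le a^{-\ell}$ under the cutoff, and $\operatorname{Tr}\rho=e^{(1/a-1)|z|^2}$ for the input $|z\rangle$. Apply (2.5) to each message and use the concavity of $y\mapsto y^u$. This gives
$$P^\bullet(n,M,\ell)\le M^{-u}e^{\lambda\ell+n\Gamma(u,b)}. \tag{4.10}$$
So the lower limit in (4.5) is at least the right side.

*Step 3: reduction by convex duality.* For $R,\nu\ge0$, let $S(R,\nu)$ be the upper limit of the sequence in (4.5).

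The quantity $P^\bullet$ is nonincreasing in $M$, because the worst messages can be discarded. The quantity $MP^\bullet$ is nondecreasing in $M$, because one can add messages that are never decoded. Moreover, $P^\bullet$ is nondecreasing in $n$ and $\ell$, and supermultiplicative under concatenation of codes. It follows that $S$ is finite and jointly convex, nondecreasing and $1$-Lipschitz in $R$, and nonincreasing in $\nu$. Concatenating copies of one code gives
$$P^\bullet(n,M,\ell)\le\exp\big(-nS(\tfrac1n\log M,\tfrac\ell n)\big). \tag{4.11}$$

Put
$$S^*(u,\lambda)=\sup_{R',\nu'\ge0}\{uR'-\lambda\nu'-S(R',\nu')\}.$$
This function is convex and nonnegative. By (4.10), it is finite on $(0,1)\times(0,\infty)$.

At a point with $R,\nu>0$, the function $S$ has a subgradient $(u_0,-\lambda_0)$ with $u_0\in[0,1]$ and $\lambda_0\ge0$. Then $S(R,\nu)=u_0R-\lambda_0\nu-S^*(u_0,\lambda_0)$. Approach $(u_0,\lambda_0)$ along a segment from a point of $(0,1)\times(0,\infty)$. By convexity of $S^*$,
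$$S(R,\nu)\le\sup_{0<u<1,\ s<b<1}\{uR-\nu\lambda_\bullet(b)-S^*(u,\lambda_\bullet(b))\}. \tag{4.12}$$

We have $p^uv^{1-u}=s$. If $p<v$, then $s>0$ and $b<b_0:=s^u$. Since $\Gamma(u,b_0)=0$ and $S^*\ge0$, the term for $(u,b)$ in (4.12) is at most the term for $(u,b_0)$ in (4.5). It therefore remains to prove
$$S^*(u,\lambda_\bullet(b))\ge\Gamma(u,b)\qquad\text{when }p\ge v. \tag{4.13}$$

*Step 4: achievability.* Let $\omega_z=\tau_v(\sqrt{\eta'}z)$. By (4.8) and (4.9),
$$V(z):=\Phi(a^{\hat n/2}|z\rangle\langle z|a^{\hat n/2})=e^{\Gamma(u,b)}\,\tau_p^{u/2}\,\omega_z^{1-u}\,\tau_p^{u/2}.$$
Let $z$ be a circularly symmetric complex Gaussian variable with
$$\eta'\,\mathbb E|z|^2=\frac p{1-p}-\frac v{1-v}\ge0.$$
Then $\mathbb E\,\omega_z=\tau_p$. With $z$ random, $Z(\omega_z\|\tau_p)$ has an integrable negative part by (2.3), and finite mean $\mu=H(\tau_p)-H(\tau_v)\ge0$.

Apply Proposition IV.4 to $n$ independent copies, with $K=1$, $r=n\mu$ and $M=\lceil e^r\rceil$. The law of large numbers in $L^1$ gives $\mathbb E|Z-r|=o(n)$. By Jensen's inequality, there are $z_1,\dots,z_M\in\mathbb C^n$ and a POVM with
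$$\Omega:=\frac1M\sum_m\operatorname{Tr}V^{\otimes n}(z_m)\Lambda_m\ge M^{-u}e^{n\Gamma(u,b)-o(n)}. \tag{4.14}$$

We claim that, for either constraint,
$$\Omega\le e^{\lambda}\sum_{\ell=0}^\infty e^{-\lambda\ell}P^\bullet(n,M,\ell). \tag{4.15}$$
For coherent states, use
$$a^{\hat n/2}|z\rangle\langle z|a^{\hat n/2}=e^{-\lambda|y|^2}|y\rangle\langle y|,\qquad y=\sqrt a\,z.$$
Group the messages by the value $\ell=\lceil|y|^2\rceil$. For each group, replace the inputs of all other messages by the vacuum. This gives an admissible code for each $\ell$, and (4.15) follows.

For the cutoff, let $Y_m=(\Phi^{\otimes n})^*(\Lambda_m)$, and let $\Pi_\ell$ be the projection onto $\{\hat n=\ell\}$. The triangle and Cauchy–Schwarz inequalities give
$$\big\|Y_m^{1/2}a^{\hat n/2}|z_m\rangle\big\|^2\le\Big(\sum_\ell a^{\ell/2}\|Y_m^{1/2}\Pi_\ell\|\,\|\Pi_\ell|z_m\rangle\|\Big)^2\le\sum_\ell a^\ell\|\Pi_\ell Y_m\Pi_\ell\|.$$
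Encoding $m$ in a top eigenvector of $\Pi_\ell Y_m\Pi_\ell$ shows that $\frac1M\sum_m\|\Pi_\ell Y_m\Pi_\ell\|\le P^{\mathrm{cut}}(n,M,\ell)$. Since $a=e^{-\lambda}$ in this case, (4.15) follows again.

By (4.11), $M^ue^{-\lambda\ell}P^\bullet(n,M,\ell)\le e^{nS^*(u,\lambda)}$ for every $\ell$. Use this for $\ell\le n^2$, and use $P^\bullet\le1$ for larger $\ell$. Then (4.14) and (4.15) give
$$e^{n\Gamma(u,b)-o(n)}\le(n^2+1)\,e^{nS^*(u,\lambda)}+M^u\sum_{\ell>n^2}e^{-\lambda\ell}.$$
The last term is superexponentially small. This proves (4.13). ∎

**Example IV.12.** For the pure loss channel ($N=0$, $\eta\le1$) under a photon-number cutoff, the exponent is
$$\sup_{0<u,p<1}\big\{uR+u\log(1-p)-\nu\log(1-\eta+\eta p^{-u})\big\}.$$
For $\eta=1$ this equals $[R-(\nu+1)\log(\nu+1)+\nu\log\nu]_+$, which agrees with counting the dimension of $\{\hat n\le n\nu\}$.

## APPENDIX A: THE CONVERSE BOUND

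**Proof of Lemma IV.3.** We may assume that $P_s:=P_s(\mathcal C)>0$. Put
$$p_m=\operatorname{Tr}W(\underline x_m)\Lambda_m,\qquad Q(m)=\frac{p_m}{MP_s},\qquad\bar P=\sum_mQ(m)P_{\underline x_m}.$$
Fix $u\in(0,1)$, let $\sigma$ be a center for $\bar P$, and put $s_m=\sigma^{\otimes n}(\Lambda_m)$. For $Q(m)>0$, (2.5) and the multiplicativity of the norm give
$$\log p_m\le n\sum_xP_{\underline x_m}(x)\log\|W(x)\|_{u,\sigma}+u\log s_m.$$
Since $\sum_ms_m=1$, we have $\sum_mQ(m)\log s_m\le-H(Q)$. Averaging with respect to $Q$ therefore gives
$$\log(MP_s)-H(Q)\le nf(\bar P,u)-uH(Q).$$
As $H(Q)\le\log M$, this implies $\log P_s\le nf(\bar P,u)-u\log M$. The distribution $\bar P$ does not depend on $u$, so we may optimize over $u$. ∎

## APPENDIX B: RANDOM CODING FROM A FAMILY OF TESTS

The next lemma turns tests into a code, as in [BF, FSS, OB]. The decoder is sequential, in the spirit of [GLM, Sen]. We add a correction term that makes the mean of each Kraus operator a scalar. The convention on the random letter $x$ is that of Proposition IV.4.

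**Lemma B.1.** *Let $0\le V(x)\in L^1$. Let $T_x\in\mathcal M$ satisfy $0\le T_x\le I/2$ and $\bar T:=\mathbb E_xT_x\le I/(2M)$. Then there are letters $x_1,\dots,x_M$ and a POVM $(\Lambda_m)$ with*
$$\frac1M\sum_m\operatorname{Tr}V(x_m)\Lambda_m\ge\frac14\,\mathbb E_x\operatorname{Tr}V(x)T_x,$$
*provided that the right side is finite.*

**Proof.** Draw $x_1,\dots,x_M$ independently, and put
$$K_m=I-T_{x_m}-\Big(\frac I{2M}-\bar T\Big),\qquad L_1=I,\quad L_{m+1}=K_mL_m,\qquad\Lambda_m=L_m^*T_{x_m}L_m.$$
We have $0\le K_m\le I-T_{x_m}$, so $K_m^2\le I-T_{x_m}$. Hence $\Lambda_m\le L_m^*L_m-L_{m+1}^*L_{m+1}$, and $\sum_m\Lambda_m\le I$.

The operator $L_m$ is independent of $x_m$, and $\mathbb EL_m=(1-\frac1{2M})^{m-1}I$. This scalar is at least $1/2$. By positivity of $(L_m-\mathbb EL_m)^*T_{x_m}(L_m-\mathbb EL_m)$,
$$\mathbb E[\Lambda_m\mid x_m]\ge(\mathbb EL_m)^*\,T_{x_m}\,(\mathbb EL_m)\ge\tfrac14T_{x_m}.$$
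So the required inequality holds in expectation, and therefore for some choice of letters. Adding $I-\sum_m\Lambda_m$ to $\Lambda_1$ gives a POVM. ∎

In Proposition IV.4 the finiteness condition holds because $\operatorname{Tr}V(x)\le q$.

## APPENDIX C: A LOCAL ESTIMATE FOR INDEPENDENT SUMS

The constant in Theorem IV.1 must not depend on any variance or lattice span, so a local limit theorem does not suffice. We use a resampling identity of the kind familiar from Stein's method [CGS].

**Lemma C.1.** *There is an absolute constant $c_0>0$ with the following property. Let $Z_1,\dots,Z_n$ be independent integrable random variables, and let $Z_1',\dots,Z_n'$ be an independent copy of them. Put $D_i=Z_i-Z_i'$ and $S=\sum_i(Z_i-\mathbb EZ_i)$. If $L:=\sum_i\mathbb Ee^{|D_i|}<\infty$, then*
$$\mathbb Ee^{-\frac58|S|}\ge c_0L^{-1/2}.$$

**Proof.** Write $\vartheta=5/8$, $a=\mathbb Ee^{-\vartheta|S|}$ and $m=\mathbb E|S|$. The letter $C$ denotes absolute constants. Since $L\ge1$ and $a\ge e^{-\vartheta m}$, we may assume that $m\ge2$.

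Let $\phi(y)=\operatorname{sgn}(y)(1-e^{-\vartheta|y|})$. Then $y\phi(y)\ge|y|-1$ and $\phi'(y)=\vartheta e^{-\vartheta|y|}$. Exchanging $Z_i$ and $Z_i'$ fixes $S-D_i/2$ and changes the sign of $D_i$. Hence $\mathbb E[D_i\phi(S-D_i/2)]=0$, and
$$m-1\le\mathbb E[S\phi(S)]=\sum_i\mathbb E\big[D_i\big(\phi(S)-\phi(S-D_i/2)\big)\big]\le\mathbb E\big[e^{-\vartheta|S|}\Psi\big],$$
where $\Psi=\sum_i\psi_i$ and $\psi_i=D_i^2e^{\vartheta|D_i|/2}$. Hölder's inequality gives
$$m/2\le a\,\mathbb E\Psi+a^{2/3}\|\Psi-\mathbb E\Psi\|_3. \tag{C.1}$$

Put $w_i=\min\{D_i^2,1\}$, $U=\sum_iw_i$ and $v=\mathbb EU$. Since $\vartheta/2<1/3$, we have $\psi_i\le Cw_ie^{|D_i|/3}$. Using $w_i\le1$ and Hölder's inequality,
$$\mathbb E\Psi\le C\sqrt{vL},\qquad\sum_i\mathbb E\psi_i^2\le Cv^{1/3}L^{2/3},\qquad\sum_i\mathbb E\psi_i^3\le CL.$$
Rosenthal's inequality [Ros] then gives
$$\|\Psi-\mathbb E\Psi\|_3\le C\Big[\Big(\sum_i\mathbb E\psi_i^2\Big)^{1/2}+\Big(\sum_i\mathbb E\psi_i^3\Big)^{1/3}\Big]\le C(v^{1/6}+1)L^{1/3}.$$

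It remains to compare $v$ with $m$. The $D_i$ are independent and symmetric, so Khintchine's inequality gives
$$\mathbb E\sqrt U\le\mathbb E\Big(\sum_iD_i^2\Big)^{1/2}\le C\,\mathbb E\Big|\sum_iD_i\Big|\le Cm.$$
On the other hand, $\mathbb EU^2\le v^2+v$, and Hölder's inequality gives $v\le(\mathbb E\sqrt U)^{2/3}(\mathbb EU^2)^{1/3}$. Hence
$$\mathbb E\sqrt U\ge\frac v{\sqrt{1+v}}\ge\sqrt v-1,$$
and so $\sqrt v\le Cm$.

Substituting these bounds in (C.1) and dividing by $m$, we get
$$1\le C\big(a\sqrt L+(a\sqrt L)^{2/3}\big).$$
Thus $a\sqrt L$ is bounded below by an absolute constant. ∎
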